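# Fast Approximation and Hardness for Joint Replenishment with Concave Production Costs

Claude

*Autonomous unpublished manuscript*

ABSTRACT. This paper studies how fast the joint replenishment model of Bayındır, Birbil and Frenk can be solved to a relative accuracy $\epsilon$. The model has $n$ items with concave production costs, and the major setup cost is paid in every basic cycle. For piecewise linear costs with $M$ pieces in total, we give a procedure that takes $O(M\epsilon^{-1/2}\log(n/\epsilon))$ operations on real numbers, regardless of the values of the data. For linear costs, $O(n+\epsilon^{-1/2}\log^2(1/\epsilon))$ operations suffice. We prove that the problem is NP-hard even for linear costs. Under the Strong Exponential Time Hypothesis, the exponent $1/2$ cannot be lowered by any algorithm that is polynomial in the input size, and the additive bound does not extend to piecewise linear costs. For arbitrary concave costs, the number of cost evaluations needed by a deterministic procedure is of order $n\epsilon^{-1/2}$, up to a factor logarithmic in the data.

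**Keywords.** inventory, joint replenishment, concave production cost, approximation scheme, NP-hardness, fine-grained complexity

## 1 Introduction

When several items share a major setup cost, a standard way to coordinate them is to fix a basic cycle time and to replenish each item at an integer multiple of it. Choosing the cycle and the multipliers is the joint replenishment problem. Bayındır, Birbil and Frenk [1, 2] extended this problem to finite production rates, backorders and concave production costs. For polyhedral concave costs, the procedure of [1] reaches a prescribed absolute error by Lipschitz optimization. Its worst-case number of function evaluations is inversely proportional to that error, and proportional to a Lipschitz constant and an interval length that both depend on the data.

More is known for linear costs. Exact and global search methods were developed in [3, 4], and Porras and Dekker [5] obtained polynomial time under restrictions on the data. Roundy's policies [6] are within about 2% of optimal. Lu and Posner [7] gave a fully polynomial approximation scheme for a closely related one-warehouse model, with effort linear in $\epsilon^{-1/2}$. Schulz and Telha [8] gave such a scheme for the basic cycle model. To our knowledge, the term in $\epsilon$ is multiplied by at least $n$ in both schemes.

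The known hardness results for constant demands [8–11] concern a different objective, in which the major cost is paid only when some item is ordered. So does the approximation scheme of Segev [12]. Those hardness proofs exploit the savings from coinciding orders, which the present model does not have. We are not aware of an earlier NP-hardness proof for the basic cycle model.

In this paper we give upper and lower bounds for the model of [1]. The contributions are as follows.

- ◇ For polyhedral concave costs with $M$ pieces, a relative accuracy $\epsilon$ is reached in $O(M\epsilon^{-1/2}\log(n/\epsilon))$ operations. This replaces the data-dependent, first-order bound of [1].
- ◇ For linear costs, $O(n+\epsilon^{-1/2}\log^2(1/\epsilon))$ operations suffice. The dependence on $n$ and $\epsilon$ thus becomes a sum instead of a product.
- ◇ The problem is NP-hard for linear costs. Under the Strong Exponential Time Hypothesis (SETH), the exponent $1/2$ is optimal among algorithms polynomial in the input size. Under the same hypothesis, polyhedral costs need time $(M+\epsilon^{-1/2})^{4/3-o(1)}$, so concavity makes the problem strictly harder.
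- ◇ For arbitrary concave costs, $O(n\Lambda\epsilon^{-1/2})$ cost evaluations suffice, where $\Lambda$ is logarithmic in the data. Every deterministic procedure needs $\Omega(n\epsilon^{-1/2})$.

Several tools are borrowed. The reduction of a concave cost to its supporting lines, and the rounding rule for the multipliers, come from [1]. Piecewise linear approximation of concave costs is studied in [13, 14]. Linear binning followed by a fast Fourier transform is standard in kernel estimation [15]. Encoding truth assignments by residues goes back to [16], and the hardness of simultaneous Diophantine approximation [17] is a close relative of our NP-hardness result. Grouping variables to obtain SETH bounds follows [18].

Section 2 states the model. Section 3 proves a rounding inequality for a single item, and Section 4 uses it to build the procedures. Section 5 contains the lower bounds, whose constructions are given in the appendices.

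## 2 Environment

Item $i$, $1\le i\le n$, has demand rate $\lambda_i>0$ and production rate $\mu_i>\lambda_i$, and we put $\sigma_i=\lambda_i(1-\lambda_i/\mu_i)$. Its minor setup cost $a_i$, holding cost $h_i$ and backorder cost $b_i$ are positive. The major setup cost is $A>0$ and the carrying charge is $r\ge0$. The production cost $c_i(\cdot)$ is continuous, concave and nondecreasing, with $c_i(0)=0$.

By [1, relations (3.7) and (3.8)], the average cost of item $i$ with cycle time $t$ and the best order-up-to level is $\Phi_i(t)=F_i(c_i(\lambda_it),t)$, where

$$F_i(x,t):=\frac{a_i+x}{t}+\frac{b_i\sigma_it}{2}-\frac{\lambda_i\sigma_i(b_it)^2}{2\lambda_i(h_i+b_i)t+2rx}.\tag{2.1}$$

A *policy* consists of a basic cycle time $T>0$ and positive integers $k_1,\dots,k_n$. It costs $A/T+\sum_i\Phi_i(k_iT)$. The problem is therefore

$$z:=\min_{T>0}\Theta(T),\qquad \Theta(T):=\frac AT+\sum_{i=1}^n\min_{k_i\in\mathbb N}\Phi_i(k_iT).\tag{$P_n$}$$

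Since $F_i$ is increasing in $x$, we have

$$\Phi_i(t)\ge F_i(0,t)=\frac{a_i}{t}+\rho_it,\qquad \rho_i:=\frac{\sigma_ib_ih_i}{2(b_i+h_i)},\tag{2.2}$$

and so all these minima are attained. For $0<\epsilon\le1/2$, a policy is called *$\epsilon$-optimal* if it costs at most $(1+\epsilon)z$.

The costs are *polyhedral* if $c_i(x)=\min_{1\le j\le m_i}\{\alpha_{ij}x+\beta_{ij}\}$ with given $\alpha_{ij},\beta_{ij}\ge0$. In that case we put $M:=\sum_im_i$. They are *linear* if every $m_i$ equals one. General concave costs are accessed by evaluating them.

An *operation* is an arithmetic step, a comparison, a floor, an elementary function, or the extraction of a root of a polynomial of degree at most four. Remark 4.2 treats bit operations.

## 3 Single Item Model

We drop the subscript $i$ in this section. Let $\mathcal E$ be the class of functions on $(0,\infty)$ that are pointwise infima of functions

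$$t\mapsto\gamma+u/t+u't,\qquad \gamma,u,u'\ge0.$$

This class is closed under sums, infima and the substitutions $t\mapsto kt$ with $k>0$. Every $f\in\mathcal E$ satisfies

$$f(te^s)\le e^{|s|}f(t).\tag{3.1}$$

**Lemma 3.1** *For $\alpha,\beta\ge0$, the function $H(t):=F(\alpha\lambda t+\beta,t)$ decreases up to a point $\tau>0$ and increases afterwards, and $\tau$ is a root of a polynomial of degree at most four. Moreover, $H$ and $\Phi$ belong to $\mathcal E$.*

*Proof.* Put $p=h+r\alpha$ and $q=r\beta/\lambda$. By (2.1),

$$H(t)=\lambda\alpha+\frac{a+\beta}{t}+\frac\sigma2\cdot\frac{bt\,(pt+q)}{bt+(pt+q)}.$$

Differentiation gives

$$t^2H'(t)=-(a+\beta)+\frac{\sigma b}{2(b+p)}\left[pt^2+b\left(\frac{qt}{(b+p)t+q}\right)^2\right].\tag{3.2}$$

The bracket increases strictly from $0$ to $\infty$, which proves the first statement.

For $x,y>0$ we have $xy/(x+y)=\min_{0\le\theta\le1}\{\theta^2x+(1-\theta)^2y\}$. Taking $x=bt$ and $y=pt+q$ shows that $H\in\mathcal E$. On $(0,\infty)$, the function $c$ is the minimum of its supporting lines, and these have nonnegative slopes and intercepts. As $F$ is increasing in $x$, the function $\Phi$ is a minimum of functions of the form $H$. □

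The next two examples describe the simplest members of the model and show how to prescribe $\Phi$.

**Example 3.1** If $c(x)=\alpha x$, then $q=0$ and

$$\Phi(t)=\gamma+\frac w2\left(\frac t\tau+\frac\tau t\right),$$

with $\gamma=\lambda\alpha$ and explicit $w,\tau>0$. Apart from the constant $\gamma$, this is the economic order quantity cost. Linear costs thus give the classical joint replenishment problem.

**Example 3.2** Let $w>0$ and take a compact family of pairs $(\gamma_j,u_j)$ of positive numbers. Set $r=0$, $\lambda=1$, $\mu=2$, $b=h=8w$, $a=\min_ju_j$ and $c(x)=\min_j\{\gamma_jx+u_j-a\}$. Then $c$ is concave and strictly increasing, $c(0)=0$, $\rho=w$, and

$$\Phi(t)=\min_j\{\gamma_j+u_j/t+wt\}.$$

A single pair gives a linear cost.

From now on we fix

$$\delta:=\sqrt\epsilon/4,\qquad \kappa:=e^{\delta^2/2},\qquad \mathcal Sf(t):=\tfrac12\big(f(te^\delta)+f(te^{-\delta})\big).$$

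Note that $\kappa^6\le1+\epsilon$. All of our procedures rest on the following inequality.

**Lemma 3.2** *Let $f\in\mathcal E$, and let $\xi$ be a random variable with mean zero and finitely many values, all in $[-\delta,\delta]$. Then*

$$\kappa^{-1}\mathcal Sf(t)\le\mathbb Ef(te^\xi)\le\kappa f(t).$$

*In particular, $\mathcal Sf\le\kappa f$.*

*Proof.* By Hoeffding's lemma [20], a variable $\xi$ with mean zero and values in any interval of length $2\delta$ satisfies $\mathbb Ee^{\pm\xi}\le\kappa$. For such a variable the right inequality holds for every function $\gamma+u/t+u't$, and hence for their infima.

Now fix $s\in[-\delta,\delta]$. The variable that takes the values $\pm\delta-s$ with probabilities $(1\pm s/\delta)/2$ is of this kind. Applying the right inequality at the point $te^s$ gives

$$\frac{1+s/\delta}{2}f(te^\delta)+\frac{1-s/\delta}{2}f(te^{-\delta})\le\kappa f(te^s).$$

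Substituting $s=\xi$ and taking expectations yields the left inequality. The last claim is the case $\xi=0$. □

We apply Lemma 3.2 to geometric grids with ratio $e^\delta$. To *round* $t$ to such a grid means to choose $\xi$ with mean zero so that $te^\xi$ is one of the two grid points enclosing $t$.

**Remark 3.1** Near a kink of $f$, rounding can lower the expected value by an amount of order $\delta$, which is far too much. Lemma 3.2 says that the average of the values at $te^{\pm\delta}$ is then just as low, up to a relative error of order $\delta^2$. The two points $te^{\pm\delta}$ do not depend on $\xi$. One common shift of the basic cycle therefore repairs the errors of all items at once.

## 4 Multi-item Joint Replenishment Problem

Lemma 3.1 shows that $\Theta\in\mathcal E$. We first construct a short grid that contains a nearly optimal basic cycle. Define

$$\zeta_i:=\min_{t>0}\{A/t+\Phi_i(t)\},\qquad U:=2\sum_{i=1}^n\zeta_i,$$

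and

$$T_j:=\frac AUe^{j\delta},\qquad J:=\left\lceil\frac1\delta\log\frac{4n}{\delta^2}\right\rceil.\tag{4.1}$$

**Lemma 4.1** *We have $U/(2n)\le z\le U$ and $\min_{0\le j\le J}\Theta(T_j)\le\kappa^3z$.*

*Proof.* Since $A/T\ge A/(k_iT)$, every policy costs at least $\max_i\zeta_i\ge U/(2n)$. Let $t_i$ attain $\zeta_i$, and take $T=\min_it_i$ and $k_i=\lceil t_i/T\rceil$. Then $t_i\le k_iT\le2t_i$, so this policy costs at most $U$ by (3.1).

An optimal cycle time $T^*$ satisfies $T^*\ge A/z\ge T_0$. If $T^*\le T_J$, put $T'=T^*$. Otherwise divide $T^*$ by the integer $\lceil T^*/T_J\rceil$ to obtain $T'\in[T_J/2,T_J]$. Every multiple of $T^*$ is a multiple of $T'$, and $T_J\ge2A/(\delta^2z)$. In both cases, therefore, $T'\in[T_0,T_J]$ and

$$\Theta(T')\le z+2A/T_J\le(1+\delta^2)z\le\kappa^2z.$$

Rounding $T'$ to the grid and using Lemma 3.2 finishes the proof. □

For polyhedral costs, let $H_{ij}$ and $\tau_{ij}$ be given by Lemma 3.1 for piece $j$ of item $i$. Then $\Phi_i=\min_jH_{ij}$. As in [1], the minimum of $H_{ij}(kT)$ over $k\in\mathbb N$ is attained at $\lceil\tau_{ij}/T\rceil$ or at $\max\{1,\lfloor\tau_{ij}/T\rfloor\}$. Hence $\Theta(T)$ and the best multipliers can be found in $O(M)$ operations. Applying Lemma 3.1 with $a_i+A$ in place of $a_i$ gives $U$ in $O(M)$ operations as well.

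For linear costs, the grid points need not be treated one at a time.

**Lemma 4.2** *For linear costs, one can compute in $O(n+J\log J)$ operations numbers $\tilde\Theta_0,\dots,\tilde\Theta_J$ satisfying*

$$\kappa^{-2}\mathcal S\Theta(T_j)\le\tilde\Theta_j\le\kappa\,\Theta(T_j).$$

*Proof.* By Example 3.1, item $i$ contributes to $\Theta(T)$ the term

$$f_i(T)=\gamma_i+w_i\,g(T/\tau_i),\qquad g(s):=\min_{k\in\mathbb N}\frac12\left(ks+\frac1{ks}\right).$$

We have $f_i\in\mathcal E$, and $g$ can be evaluated in $O(1)$ operations. Let $J':=J+\lceil\delta^{-1}\log(1/\delta)\rceil\le2J$. We define $\tilde f_i$ so that $\kappa^{-2}\mathcal Sf_i\le\tilde f_i\le\kappa f_i$ at $T_0,\dots,T_J$. There are three cases.

If $\tau_i<T_0$, put $\tilde f_i=f_i$. The best multiplier is one on the whole grid. These items and the term $A/T$ therefore add up to a single expression $\gamma+u/T+u'T$. The required inequalities hold for them by Lemma 3.2.

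If $\tau_i>T_{J'}$, then $s=T_j/\tau_i\le\delta$ for $j\le J$. Some multiple of $s$ lies in $[1,e^\delta]$, so $1\le g(s)\le\cosh\delta\le\kappa$. Put $\tilde f_i=\gamma_i+w_i$. Then $\tilde f_i\le f_i$ and $\mathcal Sf_i\le\kappa f_i\le\kappa^2\tilde f_i$ on the grid.

If $T_0\le\tau_i\le T_{J'}$, round $\tau_i$ to a grid point $\tau_ie^{-\xi_i}$ and put $\tilde f_i(T)=\mathbb Ef_i(Te^{\xi_i})$. Lemma 3.2 gives the required inequalities. Define

$$\hat w_l:=\sum_iw_i\,\mathbb P(\tau_ie^{-\xi_i}=T_l),$$

where the sum runs over the items of this third case. Each item affects at most two of these numbers. Apart from the constants $\gamma_i$, these items contribute at $T_j$ the amount

$$\sum_{l=0}^{J'}\hat w_l\,g\big(e^{(j-l)\delta}\big).\tag{4.2}$$

This is a convolution of length $O(J)$, which the fast Fourier transform computes for all $j$ in $O(J\log J)$ operations. We take $\tilde\Theta_j=A/T_j+\sum_i\tilde f_i(T_j)$. □

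We turn to arbitrary concave costs. Put $V:=A+\sum_i\Phi_i(1)\ge z$ and

$$I_i:=\left[\frac{a_i}{2V},\frac{2V}{\rho_i}\right],\qquad \Lambda:=\max_i\log\frac{4V^2}{a_i\rho_i}.\tag{4.3}$$

By (2.2), $\Lambda\ge\log16$. Cover $I_i$ by a geometric grid with ratio $e^\delta$ and $O(\Lambda/\delta)$ nodes. Let $\tilde c_i$ interpolate $c_i$ linearly at $0$ and at the points $\lambda_it$ with $t$ a node, and let it be constant after the last such point. Then $\tilde c_i$ is polyhedral concave and nondecreasing. Write $\tilde\Phi_i$ for the corresponding item cost.

**Lemma 4.3** *We have $\tilde\Phi_i\le\Phi_i$ on $(0,\infty)$ and $\mathcal S\Phi_i\le\kappa^2\tilde\Phi_i$ on $I_i$.*

*Proof.* The first inequality follows from $\tilde c_i\le c_i$. For the second, round $t\in I_i$ to a node $te^\xi$. The functions $\Phi_i$ and $\tilde\Phi_i$ agree at the nodes and both belong to $\mathcal E$. Two applications of Lemma 3.2 give

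$$\mathcal S\Phi_i(t)\le\kappa\,\mathbb E\Phi_i(te^\xi)=\kappa\,\mathbb E\tilde\Phi_i(te^\xi)\le\kappa^2\tilde\Phi_i(t).\qquad□$$

The three procedures can now be stated together.

**Algorithm 4.1** Finding an $\epsilon$-optimal policy for $(P_n)$

1. *Polyhedral costs.* Compute the grid (4.1). Return the grid point with the least $\Theta(T_j)$, with its best multipliers.
2. *Linear costs.* Compute the grid (4.1) and find $j$ minimizing $\tilde\Theta_j$. Return the better of $T_je^{\delta}$ and $T_je^{-\delta}$, with its best multipliers.
3. *General concave costs.* Apply procedure 1 to the costs $\tilde c_i$, obtaining $(T,k)$. Return the better of $(Te^{\delta},k)$ and $(Te^{-\delta},k)$ under the true costs.

**Theorem 4.1** *Algorithm 4.1 returns an $\epsilon$-optimal policy. It uses*

*(a) $O(M\epsilon^{-1/2}\log(n/\epsilon))$ operations for polyhedral costs;*

*(b) $O(n+\epsilon^{-1/2}\log^2(1/\epsilon))$ operations for linear costs;*

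*(c) $O(n\Lambda\epsilon^{-1/2})$ cost evaluations and $O(n\Lambda\epsilon^{-1}\log(n/\epsilon))$ operations for general concave costs, with $\Lambda$ as in (4.3).*

*Proof.* Since $J=O(\epsilon^{-1/2}\log(n/\epsilon))$, part (a) follows from Lemma 4.1.

In part (b), Lemmas 4.1 and 4.2 bound the returned cost by

$$\mathcal S\Theta(T_j)\le\kappa^2\tilde\Theta_j\le\kappa^3\min_{0\le l\le J}\Theta(T_l)\le\kappa^6z.$$

The work is $O(n+\epsilon^{-1/2}\log^2(n/\epsilon))$. If $n\le1/\epsilon$, this is the stated bound. Otherwise the second term is $O(\sqrt n\log^2n)=O(n)$.

In part (c), the interpolated instance has optimal value at most $z$. The policy $(T,k)$ therefore has interpolated cost at most $\kappa^3z\le2V$. Relation (2.2), applied to $\tilde\Phi_i$, gives $k_iT\in I_i$ for every $i$. By Lemma 4.3, the average true cost of the two shifted policies is at most $\kappa^2\cdot\kappa^3z$. The counts follow from part (a) with $M=O(n\Lambda\epsilon^{-1/2})$. □

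**Remark 4.1** An absolute error $\epsilon'$, as in [1], is obtained by taking $\epsilon=\min\{1/2,\epsilon'/U\}$. The effort then grows with the square root of $1/\epsilon'$, up to a logarithm.

**Remark 4.2** Suppose that the data are rational numbers of at most $\ell$ bits each. Parts (a) and (b) then hold for bit operations, up to a factor polynomial in $\ell$ and $\log(M/\epsilon)$. Indeed, $U$ is needed only within a constant factor, at the price of a slightly longer grid. By (3.1), relative errors of order $\epsilon$ in the grid points, in the minimizers $\tau_{ij}$ and in the terms of $\Theta$ change the guarantee by a factor $1+O(\epsilon)$. The $\tau_{ij}$ are found to this precision by bisection in (3.2). In (4.2) the weights sum to at most $z$ and the values of $g$ are polynomial in $n/\epsilon$, so an integer convolution with $O(\log(n/\epsilon))$-bit entries suffices.

## 5 Complexity Results

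We now examine how far Theorem 4.1 could be improved. SETH [19] is the assumption that, for every $\nu>0$, there is an $L$ for which satisfiability of formulas with $v$ variables and at most $L$ literals per clause cannot be decided in time $O(2^{(1-\nu)v})$.

In the next theorem the data are rational numbers of at most $\ell$ bits each. An *$\epsilon$-estimate* is a number in $[z,(1+\epsilon)z]$. By (3.1), an $\epsilon$-optimal policy yields a $3\epsilon$-estimate when its cost is evaluated term by term with $O(\log(1/\epsilon))$ significant bits. The bounds therefore also apply to finding policies.

**Theorem 5.1** *The following statements hold even if $r=0$ and all production costs are strictly increasing.*

*(a) For linear costs, it is NP-hard to decide whether $z$ is at most a given rational number.*

*(b) Assume SETH and let $\nu>0$. For linear costs, no algorithm computes an $\epsilon$-estimate in time $O\big((n\ell)^{d}\epsilon^{-1/2+\nu}\big)$ for any constant $d$.*

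*(c) Assume SETH and let $\nu>0$. For polyhedral costs, no algorithm computes an $\epsilon$-estimate in time $O\big(\ell^{d}(M+\epsilon^{-1/2})^{4/3-\nu}\big)$ for any constant $d$.*

Appendix A describes a family of instances in which $1/T$ must be close to an integer that encodes a truth assignment. Appendix B derives parts (a) and (b) from this family, and Appendix C derives part (c).

**Remark 5.1** Parts (a) and (b) also hold for the classical objective without production costs, because deleting these constants lowers $z$ and preserves all gaps. They also hold if some $k_i$ is required to equal one, because the good policies in the reduction have this property.

For the number of cost evaluations, no hypothesis is needed.

**Theorem 5.2** *Let $\epsilon\le1/1440$. Every deterministic procedure that returns an $\epsilon$-optimal policy for general concave costs makes $\Omega(n\epsilon^{-1/2})$ cost evaluations on some instance with $\Lambda=O(\log 2n)$.*

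*Proof.* Put $m=\lfloor(160\epsilon)^{-1/2}\rfloor\ge3$, $\Delta=1/(8m^2)$ and $A=\Delta/(8m)$. Using Example 3.2 with $w=1$, give every item the cost

$$\Phi(t)=\min_{1\le\tau\le2}\{5+(t-\tau)^2/t\}.$$

Here $a=\rho=1$, $\Phi\ge5$, and $\Phi=5$ on $[1,2]$. In particular, $\Lambda=O(\log2n)$.

Divide $[1,2]$ into $m$ equal intervals. For one of them, with midpoint $\tau_0$, we may add the function $5-\Delta+(t-\tau_0)^2/t$ to the minimum. We call this a *dip*. A dip adds one line to the description of $c$ and leaves $a$ unchanged. The set on which a line lies strictly below a concave function is an interval. Here this set contains $\tau_0$ but neither endpoint $\tau_0\pm1/(2m)$, since at an endpoint $(t-\tau_0)^2/t\ge\Delta$. A dip thus changes $c$ only in the interior of the chosen interval.

Suppose that the procedure makes at most $nm/4$ evaluations on the instance without dips. At least $n/2$ items then receive at most $m/2$ evaluations. Each of these items has an interval whose interior contains neither an evaluation point nor the returned cycle time $k_iT$. Place a dip there.

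The procedure returns the same policy on the new instance, and this policy still costs at least $5n$. On the other hand, the number $1$ and all midpoints are multiples of $1/(2m)$. Hence

$$z\le2mA+5n-n\Delta/2\le5n(1-\Delta/20).$$

The ratio of the two costs exceeds $1+\Delta/20\ge1+\epsilon$, which is a contradiction. □

Under SETH, the exponent of $\epsilon$ in parts (a) and (b) of Theorem 4.1 is thus optimal. The number of evaluations in part (c) is optimal for deterministic procedures, up to the factor $\Lambda$. Two questions remain open. For polyhedral costs, our bounds place the best exponent of $M+\epsilon^{-1/2}$ between $4/3$ and $2$. For general concave costs, we do not know whether the number of operations can be reduced to match the number of evaluations.

# APPENDIX

## A Construction of the Hard Instances

Fix positive integers $Q,B,K$ and a rational number $0<\eta\le1/20$ with $K\ge2Q/\eta$. Fix also a nonempty finite set $\Omega\subset[1-\eta/2,1]$. The major setup cost is $A=B/K^3$. The instance contains an *anchor item* with

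$$\Phi_0(t)=\frac B{K^2}\min_{\omega\in\Omega}\left\{5-4\omega+\frac{2\omega^2-1}{Kt}+2Kt\right\}.$$

Every other item has a weight $w>0$ and a finite list of triples $(q,\theta,\gamma)$, where $q\in\{1,\dots,Q\}$, $0\le\theta\le2Q$ and $0\le\gamma\le1$. Its cost is

$$\Phi(t)=w\min_{(q,\theta,\gamma)}\left\{3+\frac\gamma{K^2}+\frac{(t-\tau)^2}t\right\},\qquad \tau=\frac{1-\theta/K}q\in(0,1].$$

One such item has weight $B$ and the single triple $(1,0,0)$. The remaining items are called *ordinary*, and their total weight is $W\le B$. Example 3.2 realizes all these costs, with one piece for each element of $\Omega$ or of the list.

Write

$$x=1/T,\qquad s=x/K,\qquad z_0=5B/K^2+3B+3W,\qquad G(x)=K^2\big(\Theta(1/x)-z_0\big).$$

We call $x$ *admissible* if $|s-1|\le\eta$ and $|x-y|\le\eta$ for some integer $y$. Finally, let

$$D_q(y):=\operatorname{dist}(y,q\mathbb Z)^2/q.$$

This function is $1$-Lipschitz and at most $q/4$.

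**Lemma A.1** *There are nonnegative functions $\psi$ and $e_{q,\theta}$ such that*

$$G(x)=B\psi(s)+Be_{1,0}(x)+\sum_{i\ \mathrm{ordinary}}w_i\min_{(q,\theta,\gamma)}\{\gamma+e_{q,\theta}(x)\},$$

*where each minimum runs over the list of item $i$, and the following hold.*

*(i) $\psi(s)\le2(\omega s-1)^2/s$ for every $\omega\in\Omega$.*

*(ii) If $|s-1|\le\eta$, then $(1-3\eta)D_q(x-\theta s)\le e_{q,\theta}(x)\le(1+5\eta)D_q(x-\theta s)$.*

*(iii) If $x$ is not admissible, then $G(x)\ge B\eta^2/4$.*

*Proof.* Define $\psi(s)=(K^2/B)\big(A/T+\min_k\Phi_0(kT)\big)-5$. Then

$$\psi(s)=\min_{\omega\in\Omega}\min_{k\in\mathbb N}\left\{-4\omega+s+\frac{(2\omega^2-1)s}k+\frac{2k}s\right\}.$$

For $k=1$ the expression in braces equals $2(\omega s-1)^2/s$. For $k\ge2$, the arithmetic-geometric mean inequality shows that it is at least

$$2\sqrt{2+4\omega^2}-4\omega\ge2\sqrt6-4>0.8.$$

This proves $\psi\ge0$ and (i).

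Put $x'=q\tau x=x-\theta s$ and define

$$e_{q,\theta}(x)=K^2\min_{k\in\mathbb N}\frac{(kT-\tau)^2}{kT}=\min_{k\in\mathbb N}\frac{K^2}{kq\,x}\cdot\frac{(kq-x')^2}q.$$

The formula for $G$ follows. The expression being minimized is convex in $k$ and vanishes at $kq=x'$. Its minimum is therefore attained at one of the two multiples of $q$ that enclose $x'$, provided that both are positive. If $|s-1|\le\eta$, then $x'/K\in[1-2\eta,1+\eta]$, and both multiples satisfy $kq/K\in[1-3\eta,1+2\eta]$. Hence $K^2/(kq\,x)\in[1-3\eta,1+5\eta]$, which proves (ii).

If $s<1-\eta$, then $2(\omega s-1)^2/s\ge2\eta^2$. For $s\ge1+\eta$ this expression increases with $s$, and at $s=1+\eta$ it is at least $2(0.47\eta)^2/1.05>\eta^2/4$. Thus $\psi(s)\ge\eta^2/4$ whenever $|s-1|>\eta$. If $|s-1|\le\eta$ but $\operatorname{dist}(x,\mathbb Z)>\eta$, then (ii) gives $e_{1,0}(x)\ge\eta^2/4$. This proves (iii). □

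Each reduction will produce numbers $0\le G_1\le B$ and $\Gamma>0$ with the following property. If the formula is satisfiable then $\min G\le G_1$, and otherwise $\min G\ge G_1+\Gamma$. Since $z_0+G_1/K^2\le12B$, an $\epsilon$-estimate then decides satisfiability for

$$\epsilon=\frac{\Gamma}{24BK^2}.\tag{A.1}$$

It remains to encode truth assignments by integers. Consider a formula with $C$ distinct nonempty clauses, each with at most $L$ literals. For fixed $L$, the number $C$ is polynomial in the number of variables.

Split $v'$ of the variables into $N$ groups of equal size, adding dummy variables if necessary. Let $p_1<\dots<p_N$ be the $N$ smallest primes that are at least $2^{v'/N}$, and put

$$P=p_1\cdots p_N,\qquad Q=p_N^L.$$

An integer $y$ assigns to group $l$ the last $v'/N$ binary digits of $y\bmod p_l$. By the Chinese remainder theorem, any $P$ consecutive integers encode all assignments to the $v'$ variables. The encoded literals of clause $j$ depend only on $y\bmod q_j$, where $q_j\le Q$ is the product of the primes of the groups that the clause meets.

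For fixed $N$ and $L$, Bertrand's postulate gives $p_N\le2^{v'/N+N}$, and hence

$$P=O(2^{v'}),\qquad Q=O(2^{Lv'/N}).\tag{A.2}$$

## B Linear Production Costs

We first show that ordinary items with a single triple can represent any clause.

**Lemma B.1** *Let $q\ge2$, and let $\chi:\mathbb Z\to\{0,1\}$ have period $q$. Put*

$$w_d=2+\chi(d)-\tfrac12\big(\chi(d-1)+\chi(d+1)\big)\in[1,3].$$

*Then $\sum_{d=0}^{q-1}w_dD_q(y-d-q/2)-\chi(y)$ has the same value for all integers $y$.*

*Proof.* The function $D_q$ is piecewise quadratic, with kinks at the points of $q/2+q\mathbb Z$. For $u\in q/2+\mathbb Z$, the second difference $D_q(u+1)-2D_q(u)+D_q(u-1)$ equals $2/q-2$ if $u$ is a kink, and $2/q$ otherwise. The point $u=y-d-q/2$ is a kink exactly when $y\equiv d\pmod q$. Summation by parts over one period therefore gives

$$\sum_dw_dD_q(y-d-q/2)=2\sum_dD_q(y-d-q/2)-\frac1q\sum_d\chi(d)+\chi(y).$$

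By periodicity, the first sum on the right does not depend on the integer $y$. □

*Proof of Theorem 5.1(a) and (b).* Encode all $v$ variables. Let $\chi_j(y)=1$ if $y$ violates clause $j$, and $\chi_j(y)=0$ otherwise. For each $j$ and each $0\le d<q_j$, create an ordinary item with the weight from Lemma B.1 and the single triple $(q_j,d+q_j/2,0)$. The total weight is $W=2\sum_jq_j\le2CQ$. For all integers $y$,

$$\sum_{i\ \mathrm{ordinary}}w_iD_{q}(y-\theta)=G_0+\sum_j\chi_j(y),\tag{B.1}$$

where $(q,\theta,0)$ is the triple of item $i$. The constant $G_0$ can be computed by setting $y=0$, and it satisfies $G_0\le WQ/4$. Increasing the threshold below is never necessary to make it nonnegative, since $G_0\ge0$: in the proof of Lemma B.1, each clause contributes a constant $2\sum_dD_q(y-d-q/2)-q^{-1}\sum_d\chi(d)$, whose first term is at least $1$ and whose second is at most $1$.

Choose

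$$\Omega=\{1\},\qquad\eta=\frac1{40WQ},\qquad B=\frac{8WQ}{\eta^2},\qquad K=PB.$$

These values meet the requirements of Appendix A, and all production costs are linear.

Let $x$ be admissible, with nearest integer $y$. Then $|(x-\theta s)-(y-\theta)|\le\eta+2Q\eta\le3Q\eta$. By Lemma A.1(ii),

$$|e_{q,\theta}(x)-D_q(y-\theta)|\le\tfrac54Q\eta+3Q\eta\le5Q\eta.$$

The contribution of the ordinary items to $G(x)$ thus differs from (B.1) by at most $5WQ\eta=1/8$.

Suppose that the formula is satisfiable. Take a satisfying integer $y\in[K,K+P)$ and put $x=y$. Then $0\le s-1\le1/B\le\eta$, so $x$ is admissible. Moreover, $e_{1,0}(x)=0$ and $B\psi(s)\le2/B\le1/8$, where the bound on $\psi$ uses multiplier one for the anchor item. Hence $G(x)\le G_0+1/4$.

Suppose that the formula is unsatisfiable. Every admissible $x$ has $G(x)\ge G_0+7/8$. Every other $x$ has $G(x)\ge2WQ\ge G_0+1$ by Lemma A.1(iii). We may therefore take $G_1=G_0+1/4$ and $\Gamma=1/2$.

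For part (a), take $L=3$ and $N=v$. Then $p_N=O(v\log v)$. The number $Q$, the number of items and all bit lengths are polynomial in $v$. The formula is satisfiable if and only if $z\le z_0+G_1/K^2$, so this is a polynomial reduction from 3-SAT.

For part (b), we may assume $\nu<1/2$. Let $L$ be arbitrary and $N$ fixed. We have $n=O(CQ)$ and $\ell=O(v)$. By (A.1),

$$\epsilon^{-1/2}=O(PB^{3/2})=P\,(CQ)^{O(1)}.$$

An algorithm as in part (b) would decide satisfiability in time $P^{1-2\nu}(vCQ)^{O(1)}$, including the construction. The hidden exponent does not depend on $L$ or $N$. By (A.2), choosing $N$ large enough in terms of $L$ makes this time $O(2^{(1-\nu)v})$. As $L$ is arbitrary, SETH would fail. □

## C Polyhedral Concave Production Costs

Here only half of the variables are encoded in the basic cycle. The assignments to the other half are enumerated by the items.

*Proof of Theorem 5.1(c).* We may assume that $v$ is even and $\nu<1/3$. Encode $v'=v/2$ variables as in Appendix A, with $N$ fixed, and put $Z=2^{v/2}$. Create an ordinary item of weight one for every pair $(\pi,j)$, where $\pi$ is an assignment to the remaining variables and $j$ is a clause. Thus $W=CZ$.

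A residue class $d\bmod q$, with $1\le d\le q$, is called an *exit* of item $(\pi,j)$ in either of two cases:

- $q=q_j$, and the class together with $\pi$ satisfies clause $j$;
- $q=q_{j'}$ for some $j'<j$, and the class together with $\pi$ violates clause $j'$.

Each item has at most $CQ$ exits. An integer $y$ lies in no exit of $(\pi,j)$ exactly when $j$ is the first clause violated by $(y,\pi)$. Consequently, the number of items with no exit containing $y$ equals the number of $\pi$ for which $(y,\pi)$ does not satisfy the formula.

Choose

$$\eta=\frac1{20Q},\qquad\gamma_0=\frac1{4Q},\qquad B=400QW,\qquad K=40PQ^2,\qquad R=\left\lceil\sqrt{40BQ}\right\rceil,$$

and let $\Omega=\{1-l/R: l\in\mathbb Z,\ 0\le l\le\eta R/2\}$. The list of an ordinary item consists of $(1,0,\gamma_0)$ and the triples $(q,d-l/R,0)$, for every exit $d\bmod q$ and every integer $0\le l\le R/4$. The requirements of Appendix A are again met.

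Suppose that the formula is unsatisfiable. If $x$ is not admissible, then $G(x)\ge B\eta^2/4\ge Z\gamma_0$. Now let $x$ be admissible, with nearest integer $y$. Consider a triple $(q,\theta,0)$ that belongs to an exit $d\bmod q$ not containing $y$. We have

$$|(x-\theta s)-(y-d)|\le\eta+\tfrac14+Q\eta\le0.35.$$

Lemma A.1(ii) then gives $e_{q,\theta}(x)\ge0.85\cdot0.65^2/Q\ge\gamma_0$. Each of the $Z$ items with no exit containing $y$ therefore contributes at least $\gamma_0$. Hence $\min G\ge Z\gamma_0$.

Suppose that the formula is satisfiable. Take $x=y\in[K,K+P)$, where $y$ encodes half of a satisfying assignment. Then $0\le s-1\le\eta/2$ and $e_{1,0}(x)=0$. At most $Z-1$ items have no exit containing $y$, and each contributes at most $\gamma_0$.

Every other ordinary item has an exit $d\bmod q$ containing $y$. Since $d/s\in[d-1/40,d]$, its list contains a triple $(q,\theta,0)$ with $|\theta-d/s|\le1/R$. By Lemma A.1(ii), this item contributes at most $(1+5\eta)s^2/R^2\le2/R^2$. Similarly, some $\omega\in\Omega$ satisfies $|\omega-1/s|\le1/R$, so that $\psi(s)\le2s/R^2\le3/R^2$. Altogether,

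$$G(x)\le(Z-1)\gamma_0+\frac{2W+3B}{R^2}\le(Z-1)\gamma_0+\frac{5B}{R^2}\le\left(Z-\tfrac12\right)\gamma_0.$$

We may thus take $G_1=(Z-1/2)\gamma_0$ and $\Gamma=\gamma_0/2$.

The instance has $\ell=O(v)$, and by (A.1),

$$M=O(WCQR)=Z^{3/2}(CQ)^{O(1)},\qquad \epsilon^{-1/2}=O\big(K\sqrt{BQ}\big)=PZ^{1/2}(CQ)^{O(1)}.$$

By (A.2), both quantities, and also the construction time, are at most $2^{3v/4}(vCQ)^{O(1)}$. The hidden exponent does not depend on $L$ or $N$. An algorithm as in part (c) would decide satisfiability in time $2^{(1-3\nu/4)v}(vCQ)^{O(1)}$. For every $L$, a large enough $N$ makes this $O(2^{(1-\nu/2)v})$, contradicting SETH. □
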